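\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Direct Reduction from Linear Programs over Grids\\ to Linear Programs over Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaus proved that linear programs over grids (Grid-LPs) reduce to linear programs over cubes (Cube-LPs) in polynomial time, and in strongly polynomial time when they are given in stochastic form. His proof passes through generalized linear complementarity problems and requires a hidden K-witness. We give a direct proof. The Cube-LP keeps the variables and the objective function of the Grid-LP, and its feasible region is obtained by truncating faces. We verify the construction by writing down the vertices. Since no witness is needed, the reduction is also strongly polynomial for every Grid-LP with rational data, in whatever form it is given.
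\end{abstract}

\section{Introduction}

Cubes and grids are the standard sources of hard instances for the \emph{simplex method}. The examples of Klee and Minty~\cite{KM} are \emph{LPs over cubes} (Cube-LPs). Later lower bounds for randomized pivot rules~\cite{FHZ} come from \emph{Markov decision processes} (MDPs). These lead to \emph{LPs over grids} (Grid-LPs), whose feasible regions are combinatorial products of simplices. It is natural to ask whether the larger class is harder to solve. Klaus~\cite[Theorem~9.2]{Klaus} showed that it is not: he gave a polynomial reduction from Grid-LPs to Cube-LPs, which is strongly polynomial for Grid-LPs in \emph{stochastic form}. In this paper, we prove his theorem by a short direct argument. We also extend the strongly polynomial bound to all rational Grid-LPs. For rational data, this answers a question raised in~\cite[Section~9]{Klaus}.

The proof in~\cite{Klaus} first brings the Grid-LP into stochastic form. This needs a \emph{hidden K-witness}, whose existence rests on a theory of block matrices and which is found by solving another LP. The proof then dualizes to a generalized linear complementarity problem, splits the blocks one row at a time, rescales after each step, and returns to an LP through a hidden K-matrix. We need none of these steps. In the Grid-LP
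\[
\min\, q^Tu \quad\text{subject to}\quad M^Tu\le p,\quad u\ge\zero,
\]
the $j$th constraint belongs to a block $u^j_1,\dots,u^j_{b_j}$ of variables. We replace that constraint by the $b_j$ constraints
\begin{equation}\label{eq:cube}
(M^Tu)_j-\sum_{h=1}^{i-1}u^j_h\;\le\;p_j-i\eps\qquad(i=1,\dots,b_j)
\end{equation}
for a small explicit $\eps>0$. The result is a Cube-LP. Given an optimal basis of it, we select in each block the last basic variable $u^j_i$, or the slack variable if there is none. This is an optimal basis of the Grid-LP.

Several ingredients are known. Replacing one choice among many by a chain of binary choices underlies the proof in~\cite{Klaus}, which is the closest earlier work. The same idea is standard for MDPs, see for example~\cite{MH}, and Borzechowski \emph{et al.}~\cite{BFG} use it for complementarity problems with P-matrices. To apply the MDP construction to a general Grid-LP, one must first uncover a hidden sign pattern, as in~\cite{DV} or~\cite{Klaus}. Our observation is that the chain can be imposed on the given polytope itself. For a single standard simplex, the constraints~\eqref{eq:cube} define a polytope of Stanley and Pitman~\cite{SP}, which is known to be a combinatorial cube. Our choice of $\eps$ for rational data is the usual estimate from Cramer's rule; bounds of this kind serve in the strongly polynomial reductions of~\cite{KK,AvS}.

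A strongly polynomial algorithm for all of linear programming has recently been announced~\cite{OAI}; see also~\cite{LTF}. With such an algorithm, a reduction could simply solve its input. Our reduction solves no LP, and the cube it builds does not depend on the objective function.

Section~\ref{sec:prelim} fixes the definitions. In Section~\ref{sec:trunc}, we prove that the construction is correct for sufficiently small $\eps$. In Section~\ref{sec:main}, we choose $\eps$, which gives the main result, and deduce Klaus's corollary on binary MDPs. His further results on complementarity problems and two-player games are not treated here.

\section{Preliminaries}\label{sec:prelim}

Let $b=(b_1,\dots,b_n)$ be a vector of nonnegative integers with $m:=\sum_j b_j\ge1$. A \emph{block vector} $x\in\mathbb R^{m+n}$ has entries $x^j_i$ for $j\in[n]$ and $0\le i\le b_j$. The columns of a matrix $A\in\mathbb R^{n\times(m+n)}$ are indexed by the same pairs $(j,i)$. A set $B$ of such pairs is \emph{maximal complementary} if it contains exactly one pair $(j,\ell_j)$ from each block~$j$. Let
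\[
N(b):=\{(j,i):\ j\in[n],\ 1\le i\le b_j\}.
\]
Inequalities between vectors or matrices are meant entrywise.

\subsubsection*{Linear programs over grids}

\begin{defn}
The LP
\begin{equation}\label{eq:grid}
\min\, c^Tx\quad\text{subject to}\quad Ax=p,\quad x\ge\zero
\end{equation}
is a \emph{Grid-LP} if, for every maximal complementary $B$, the matrix $A_B$ is nonsingular and $A_B^{-1}p>\zero$. It is a \emph{Cube-LP} if, in addition, $b_j=1$ for all $j$.
\end{defn}

Let $x(B)$ be the basic solution of $B$. The task is to find a \emph{solution basis}, that is, a maximal complementary $B$ for which $x(B)$ is optimal. One always exists. Indeed, the edge along which $x^j_i$ enters the basis $B$ ends at $x(B')$, where $B'$ arises from $B$ by exchanging $(j,\ell_j)$ for $(j,i)$. So the simplex method never leaves the maximal complementary bases.

The \emph{inequality form} of the introduction is the case in which the $x^j_0$ are slack variables of cost zero and $u^j_i=x^j_i$ for $(j,i)\in N(b)$. Every Grid-LP is brought into this form by eliminating the $x^j_0$. This is one Gaussian elimination, and it changes the objective function only by a constant.

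\subsubsection*{Stochastic form}

Let $E$ be the $(m+n)\times n$ matrix whose row $(j,i)$ is the $j$th unit vector. The LP~\eqref{eq:grid} is in \emph{stochastic form} if $p>\zero$ and $A=(E-\gamma P)^T$ for a row-stochastic matrix $P$ and some $\gamma\in[0,1)$. Such an LP is a Grid-LP, because every maximal complementary $B$ satisfies
\begin{equation}\label{eq:neumann}
A_B^{-1}=\sum_{k\ge0}(\gamma P_B^T)^k\ge I .
\end{equation}
It describes the discounted MDP with states $j$, actions $(j,i)$, transition probabilities $P$, rewards $-c$ and discount factor $\gamma$. For any $p>\zero$, its solution bases are the optimal deterministic policies~\cite{dE}.

\subsubsection*{Strongly polynomial time}

An algorithm is \emph{strongly polynomial} if it performs a number of arithmetic operations and comparisons polynomial in $m+n$ and, on rational input, produces only numbers of polynomial encoding length. Rational data are given by their numerators and denominators. Gaussian elimination is strongly polynomial~\cite{Edm}.

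\section{Truncated Grid-LPs are Cube-LPs}\label{sec:trunc}

Fix a Grid-LP~\eqref{eq:grid} and a number $\eps>0$. For $(j,i)\in N(b)$, let
\[
s^j_i(x):=x^j_0+\dots+x^j_{i-1}-i\eps .
\]
The \emph{truncated LP} is
\begin{equation}\label{eq:trunc}
\min\, c^Tx\quad\text{subject to}\quad Ax=p,\qquad x^j_i\ge0\ \text{ and }\ s^j_i(x)\ge0\quad\forall\,(j,i)\in N(b).
\end{equation}
Eliminating the $x^j_0$ turns it into the LP with the $m$ nonnegative variables $u^j_i$ and the $m$ constraints~\eqref{eq:cube}. We pair the variable $u^j_i=x^j_i$ with the slack $s^j_i$.

A maximal complementary set of this LP is then described by a subset $S\subseteq N(b)$: it contains $x^j_i$ if $(j,i)\in S$, and $s^j_i$ otherwise. Its basic solution is defined by the square system
\begin{equation}\label{eq:vertex}
Ax=p,\qquad s^j_i(x)=0\quad\forall\,(j,i)\in S,\qquad x^j_i=0\quad\forall\,(j,i)\in N(b)\setminus S .
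\end{equation}
Thus~\eqref{eq:trunc} is a Cube-LP exactly if, for every $S$, this system has a unique solution and the other $m$ inequalities of~\eqref{eq:trunc} hold strictly there. We associate with $S$ a basis $B(S)$ of the Grid-LP by
\[
S_j:=\{0\}\cup\{i:(j,i)\in S\},\qquad \ell_j:=\max S_j,\qquad B(S):=\{(j,\ell_j):j\in[n]\}.
\]

\begin{defn}
The number $\eps>0$ is \emph{admissible} if $A_B^{-1}(p-\eps Ad)>\zero$ for every maximal complementary $B$ and every block vector $d\ge\zero$ whose $j$th block sums to $b_j$ for each $j$.
\end{defn}

\begin{lem}\label{lem:cube}
If $\eps$ is admissible, then the truncated LP is a Cube-LP.
\end{lem}

\begin{proof}
Fix $S$ and let $B:=B(S)$. In block $j$, list $S_j$ as $0=i_0<i_1<\dots<i_r=\ell_j$ and put $i_{r+1}:=b_j$. Define
\[
d^j_{i_t}:=i_{t+1}-i_t\quad(0\le t\le r),\qquad d^j_i:=0\quad(i\notin S_j).
\]
Then $d\ge\zero$, and block $j$ sums to $b_j$. For $1\le i\le b_j$, the sum $d^j_0+\dots+d^j_{i-1}$ telescopes to $i^+:=\min\{i_t: i_t\ge i\}$. Substituting $x=\eps d+y$ therefore gives
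\begin{equation}\label{eq:slack}
s^j_i(x)=\eps\,(i^+-i)+(y^j_0+\dots+y^j_{i-1}).
\end{equation}

For $(j,i)\in S$ we have $i^+=i$. Hence the last two groups of equations in~\eqref{eq:vertex} say that $y^j$ vanishes outside $S_j$ and that $y^j_{i_0}+\dots+y^j_{i_{t-1}}=0$ for $t=1,\dots,r$. Equivalently, $y$ vanishes outside $B$. The first group then reads $A_By_B=p-\eps Ad$. So~\eqref{eq:vertex} has a unique solution, and $y_B>\zero$ by admissibility.

It remains to check the other inequalities. If $(j,i)\in S$, then $x^j_i=\eps d^j_i+y^j_i>0$, because $d^j_i>0$ for $i<\ell_j$ and $y^j_i>0$ for $i=\ell_j$. If $(j,i)\in N(b)\setminus S$, then $s^j_i(x)>0$: both terms in~\eqref{eq:slack} are nonnegative, the first is positive for $i<\ell_j$, and the second is positive for $i>\ell_j$.
\end{proof}

\begin{lem}\label{lem:opt}
If $\eps$ is admissible and $S$ is a solution basis of the truncated LP, then $B(S)$ is a solution basis of the Grid-LP.
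\end{lem}

\begin{proof}
Let $x$ be the solution of~\eqref{eq:vertex} and let $B:=B(S)$. Take any feasible point $x'$ of the Grid-LP and put $z:=x'-x(B)$. Then $Az=\zero$, and $z$ is nonnegative outside $B$.

By Lemma~\ref{lem:cube}, the only inequalities of~\eqref{eq:trunc} that are tight at $x$ are those listed in~\eqref{eq:vertex}. Their coefficients are nonnegative, and none of them involves a variable $x^j_{\ell_j}$, since $s^j_i$ with $i\le\ell_j$ involves only $x^j_0,\dots,x^j_{i-1}$. Hence $x+\theta z$ is feasible for~\eqref{eq:trunc} for small $\theta>0$. As $x$ is optimal, $c^Tz\ge0$. That is, $c^Tx'\ge c^Tx(B)$.
\end{proof}

For example, consider the triangle $u_1+u_2\le1$, $u\ge\zero$. Every $\eps<1/2$ is admissible, and the constraints~\eqref{eq:cube} are $u_1+u_2\le1-\eps$ and $u_2\le1-2\eps$. The resulting quadrilateral has the vertices $(0,0)$, $(1-\eps,0)$, $(0,1-2\eps)$ and $(\eps,1-2\eps)$. The map $S\mapsto B(S)$ sends the first two to $(0,0)$ and $(1,0)$, and the last two to $(0,1)$.

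\section{A strongly polynomial reduction from Grid-LPs to Cube-LPs}\label{sec:main}

\begin{thm}\label{thm:main}
There is a polynomial-time reduction that maps a Grid-LP to a single Cube-LP of the same dimension $m$. It is strongly polynomial
\begin{enumerate}
\item[\rm(i)] for Grid-LPs in stochastic form, with arbitrary real data, and
\item[\rm(ii)] for Grid-LPs in any form, with rational data.
\end{enumerate}
\end{thm}

\begin{proof}
Given $\eps$, we write down the constraints~\eqref{eq:cube} in $O(m^2)$ operations, after one Gaussian elimination if the input is not in inequality form. Computing $B(S)$ from $S$ takes $O(m+n)$ steps. By Lemmas~\ref{lem:cube} and~\ref{lem:opt}, it remains to find an admissible $\eps$. Let $B$ and $d$ be as in the definition of admissibility.

(i). Take $\eps:=\min_j p_j/(2m)$. We have $Ad=E^Td-\gamma P^Td\le E^Td=b$, and therefore $p-\eps Ad\ge p-\eps b>\zero$. By~\eqref{eq:neumann}, $\eps$ is admissible.

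(ii). Multiply $A$ and $p$ by the product of the denominators of their entries. This makes them integral and does not affect admissibility. Let $K$ be the largest absolute value of an entry of $A$. Then $\Delta:=(nK)^n$ bounds the absolute value of every $n\times n$ minor of $A$. Take $\eps:=1/(2m\Delta)$. By Cramer's rule, the entries of $A_B^{-1}p$, being positive, are at least $1/|\det A_B|$, and the entries of $A_B^{-1}A$ are at most $\Delta/|\det A_B|$. The entries of $d$ sum to $m$. So every entry of $A_B^{-1}(p-\eps Ad)$ is at least
\[
\frac{1-\eps m\Delta}{|\det A_B|}>0 .
\]

In both cases, $\eps$ is computed in $O(n(m+n))$ operations, and on rational input all numbers have polynomial encoding length. In particular, (ii) gives the polynomial-time bound.
\end{proof}

For an MDP, the truncated LP is the familiar process that offers the actions of a state one at a time. A rescaling makes its discount factor uniform, and we recover~\cite[Corollary~9.3]{Klaus}.

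\begin{cor}
There is a strongly polynomial reduction from discounted MDPs to discounted MDPs with two actions per state.
\end{cor}

\begin{proof}
Duplicating actions if necessary, we assume that all $b_j\ge1$. Write the MDP in stochastic form and choose $\eps$ as in~(i). Let $\hat x$ be $x$ with each entry $x^j_0=s^j_1+\eps$ replaced by $s^j_1$. In the nonnegative variables $x^j_i$ and $s^j_i$ for $(j,i)\in N(b)$, the truncated LP has one equation for each $(j,i)\in N(b)$:
\begin{align*}
x^j_i+s^j_i-s^j_{i+1}&=\eps &&(1\le i<b_j),\\
x^j_{b_j}+s^j_{b_j}-\gamma(P^T\hat x)_j&=p_j-\eps b_j+\gamma\eps\textstyle\sum_kP_{(k,0),j} &&(i=b_j).
\end{align*}
All right-hand sides are positive.

Let $\beta:=1-(1-\gamma)/(2m)\in(0,1)$. Bernoulli's inequality gives $\beta^m\ge\gamma$. Multiply equation $(j,i)$ by $\beta^{b_j-i}$, and take $\beta^{b_j-i}x^j_i$ and $\beta^{b_j-i}s^j_i$ as new variables. The column of either variable now has the form $e_{(j,i)}-\beta\pi$, where $e_{(j,i)}$ is a unit vector and $\pi\ge\zero$. For $s^j_i$ with $i\ge2$, we have $\pi=e_{(j,i-1)}$. For all other variables, the entries of $\pi$ sum to $\gamma/\beta^{b_j-i+1}\le1$.

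Send the missing probability to a new absorbing state with two identical actions of cost zero and with right-hand side $1$. Its equation can be satisfied for any nonnegative values of the other variables, so the optimization problem is unchanged. We obtain a Cube-LP in stochastic form, that is, an MDP with $m+1$ states, two actions per state and discount factor $\beta$. An optimal policy restricts to a solution basis of the truncated LP, and Lemma~\ref{lem:opt} applies.
\end{proof}

For a Grid-LP with arbitrary real data that is not in stochastic form, every sufficiently small $\eps$ is still admissible, so the same Cube-LP exists. However, the estimate in~(ii) reads the denominators of the input. We do not know a comparably direct way to find an admissible $\eps$ by field operations and comparisons alone. No strongly polynomial bound is claimed for this case, here or in~\cite{Klaus}.

\end{document}
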